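# A short proof of the capacity bound for time-delay recurrent neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of Ma's theorem that the asymptotic memory capacity of the first-order time-delay recurrent neural network with $n$ neurons and one-step feedback is at least $n+1$. The original proof rests on Komlós's theorem on the singularity of random matrices. We replace it by one induction on the number of patterns. For independent, uniformly random bipolar (or binary) patterns, a sequence of length at most $n+1$ fails to be storable with probability at most $n^2(3/4)^n$. The same induction gives the lower bound $(2-\varepsilon)n$ on the capacity for every fixed $0<\varepsilon\le 1$. We also derive Ma's storage theorem for full order networks from a standard interpolation formula.

*Keywords:* Recurrent neural network; Spatio-temporal sequence; Memory capacity; Perceptron; Linear separability

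## 1. Introduction

A recurrent network stores a spatio-temporal sequence if it can regenerate the whole sequence from the first few patterns. A basic question is how long such a sequence can be. For $n$ threshold neurons with one-step feedback, Amari [1] obtained a capacity of about $0.27n$ under the sum-of-outer product scheme. Ma [8] studied the time-delay recurrent neural network (TDRNN) under perceptron learning. His main capacity theorem [8, Theorem 6] states that the first-order TDRNN of one-step feedback stores a uniformly random sequence of length $n+1$ with probability tending to one. He also showed that the full order TDRNN of $l$-step feedback stores every bipolar sequence of order at most $l$ [8, Theorem 3].

Ma proves the capacity theorem by solving linear equations for the weights. For this he needs $n$ random sign vectors in $\mathbb R^n$ to be linearly independent with high probability. That is Komlós's theorem [7], and it contains the difficulty of the proof.

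However, a neuron only has to satisfy linear *inequalities*, and these can be treated directly. We use two classical ideas. One is the recursion behind the counting theorems of Wendel [14] and Cover [3]. It goes back to Schläfli, and holds without general position as the deletion–restriction rule for hyperplane arrangements [16]. The other is the observation, usually credited to Odlyzko [11], that a subspace of codimension $d$ contains at most a fraction $2^{-d}$ of all sign vectors. Our contribution is to average the recursion and carry it through all subspaces of weights at once. The second observation then disposes of the only degenerate case, and no independence theorem is needed.

Section 2 describes the network and a storage criterion, and Section 3 treats the full order TDRNN. The arguments in both are standard and are included for completeness. The new proof is in Section 4, which does not depend on Section 3. We compare it with earlier proofs in Section 5 and conclude in Section 6.

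## 2. The TDRNN and a storage criterion

A TDRNN of order $r$ and $l$-step feedback has $n$ processing neurons. Their common input $X\in\{-1,1\}^{nl}$ lists the last $l$ states of the network. The next state of neuron $i$ is $1$ if $H_i(X)\ge0$ and $-1$ otherwise. Here $H_i(X)=W_i\cdot U(X)$, where $W_i$ is the weight vector and $U(X)$ lists the multilinear monomials of degree at most $r$. The constant monomial is included, and its weight serves as the threshold. The network is of *first order* if $r=1$ and of *full order* if $r=nl$.

Let $\mathscr S=P_1P_2\cdots P_m$ be a sequence of patterns $P_t=(p_{t,1},\dots,p_{t,n})\in\{-1,1\}^n$, and put
$$X_t=(P_t,\dots,P_{t+l-1}),\qquad 1\le t\le m-l.$$
The perceptron learning algorithm starts from arbitrary weights and presents the inputs $X_t$ cyclically. Whenever neuron $i$ fails to output $p_{t+l,i}$, it adds $c\,p_{t+l,i}U(X_t)$ to $W_i$, where $c>0$ is fixed. We call $\mathscr S$ *storable* if only finitely many corrections occur. The resulting network maps every $X_t$ to $P_{t+l}$, and so regenerates $\mathscr S$ from $X_1$.

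The following criterion is the perceptron convergence theorem, with Novikoff's proof [10].

**Theorem 1.** *Suppose that for each $i$ there is a multilinear polynomial $H_i$ of degree at most $r$ such that*
$$p_{t+l,i}\,H_i(X_t)>0,\qquad 1\le t\le m-l. \tag{1}$$
*Then $\mathscr S$ is storable by the TDRNN of order $r$ and $l$-step feedback.*

**Proof.** Fix $i$, put $u_t=p_{t+l,i}U(X_t)$, and let $R$ bound the norms $\|u_t\|$. After scaling, (1) gives a vector $v$ with $v\cdot u_t\ge1$ for all $t$. A correction $W\mapsto W+cu_t$ occurs only when $W\cdot u_t\le0$. After $s$ corrections starting from $W^0$, we therefore have
$$v\cdot W^0+sc\le v\cdot W\le\|v\|\,\|W\|\le\|v\|\sqrt{\|W^0\|^2+sc^2R^2}.$$
Hence $s$ is bounded. □

The storage theorems below are stated for bipolar patterns, and they also hold for binary ones. Indeed, substituting $2x-1$ for each variable $x$ preserves multilinearity and degree, and the proof of Theorem 1 applies to arbitrary real inputs.

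## 3. The full order TDRNN

**Definition 1** ([8]). The *order* of $\mathscr S$ is the least $k\ge1$ for which the blocks $P_t\cdots P_{t+k-1}$, $1\le t\le m-k$, are pairwise distinct.

**Theorem 2** ([8, Theorem 3]). *Every bipolar sequence of order $k\le l$ is storable by the full order TDRNN of $l$-step feedback.*

**Proof.** Put $d=nl$. The inputs $X_t=(x_{t,1},\dots,x_{t,d})$ are distinct, because their initial blocks of $k$ patterns are distinct. Let
$$H_i(X)=\sum_{t=1}^{m-l}p_{t+l,i}\prod_{j=1}^{d}\frac{1+x_{t,j}x_j}{2}.$$
The product equals $1$ at $X_t$ and $0$ at every other point of $\{-1,1\}^d$. Thus $H_i(X_t)=p_{t+l,i}$, and Theorem 1 applies. □

This is the usual interpolation formula on the cube [12, Chapter 1], and it represents any Boolean function in degree at most $d$. Degree $d$ is needed for parity, as Minsky and Papert showed [9]. Indeed, if $\deg H<d$, then $\sum_X H(X)x_1\cdots x_d=0$. If the neuron defined by $H$ computed $x_1\cdots x_d$, all terms of this sum would be nonnegative and some would be positive. These two facts replace the two inductions in the appendix of [8].

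## 4. Memory capacity of the first-order TDRNN

From now on $r=l=1$. Let $P_1,\dots,P_m$ be independent and uniform on $\{-1,1\}^n$, and let $P(m,n)$ be the probability that $P_1\cdots P_m$ is storable.

**Definition 2** ([8]). A function $C(n)$ is a *lower bound of the asymptotic memory capacity* if $P(m,n)\to1$ as $n\to\infty$ whenever $m=m(n)\le C(n)$.

We first estimate the probability that a random system of strict inequalities has no solution. Ma's theorem needs only the case $a=2$, $b=3/2$.

**Theorem 3.** *Let $1\le a\le2$ and $b=(1+a)/2$. Let $Z_1,Z_2,\dots$ be independent and uniform on $\{-1,1\}^n$. For a linear subspace $V\subseteq\mathbb R^n$, let $q_N(V)$ be the probability that no $w\in V$ satisfies*
$$w\cdot Z_1>0,\ \dots,\ w\cdot Z_N>0. \tag{2}$$
*Then $q_N(V)\le Nb^Na^{-\dim V}$.*

**Proof.** We use induction on $N$, for all $V$ at once. For $N=0$ the system is empty, so $q_0(V)=0$.

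For the inductive step, put $d=\dim V$ and $z=Z_{N+1}$. The condition $z\perp V$ consists of $d$ independent linear equations, which determine some $d$ coordinates of $z$ from the others. Hence $\Pr(z\perp V)\le2^{-d}$.

Consider the two extensions of (2), one by $w\cdot z>0$ and the other by $w\cdot z<0$. Let $F\in\{0,1,2\}$ be the number of them that have no solution in $V$. Since $z$ is symmetric and independent of $Z_1,\dots,Z_N$, we have $\mathbb EF=2q_{N+1}(V)$. We claim that
$$F\le \mathbf 1[\text{(2) has no solution in }V]+\mathbf 1[\text{(2) has no solution in }V\cap z^\perp]+2\cdot\mathbf 1[z\perp V]. \tag{3}$$
If $z\perp V$, or if (2) has no solution in $V$, the right side is at least $2$. Otherwise choose $v\in V$ with $v\cdot z>0$. There are two cases.

- If (2) has a solution $w\in V\cap z^\perp$, then $w+\delta v$ and $w-\delta v$ solve the two extensions for small $\delta>0$. So $F=0$.
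- If it has none, any solution $w\in V$ has $w\cdot z\ne0$ and solves one of the extensions. So $F\le1$, while the right side is $1$.

This proves (3). Now take expectations. Conditionally on $z$, the subspace $V\cap z^\perp$ is fixed and has dimension at least $d-1$, and $Z_1,\dots,Z_N$ are still independent and uniform. The induction hypothesis therefore gives
$$q_{N+1}(V)\le \tfrac12Nb^N\left(a^{-d}+a^{1-d}\right)+2^{-d}=Nb^{N+1}a^{-d}+2^{-d}\le(N+1)b^{N+1}a^{-d},$$
where the last step uses $a\le2$ and $b\ge1$. □

In a sequence, each intermediate pattern is both an input and a target. A change of variables removes this dependence and gives the main theorem.

**Theorem 4** ([8, Theorem 6], with an explicit rate). *If $m\le n+1$, then*
$$P(m,n)\ge1-n^2(3/4)^n.$$
*In particular, $n+1$ is a lower bound of the asymptotic memory capacity of the first-order TDRNN of one-step feedback.*

**Proof.** Put $N=m-1$. Fix a neuron $i$, and set $Z_t=p_{t+1,i}P_t$ for $1\le t\le N$. The map
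$$(P_1,\dots,P_m)\mapsto(Z_1,\dots,Z_N,P_m)$$
is a bijection of $(\{-1,1\}^n)^m$, since $P_t=p_{t+1,i}Z_t$ recovers the patterns from last to first. Hence $Z_1,\dots,Z_N$ are independent and uniform.

If $w$ solves (2), then $H_i(X)=w\cdot X$ satisfies (1). Theorem 1, Theorem 3 with $V=\mathbb R^n$, and a union bound over the $n$ neurons now give
$$1-P(m,n)\le nNb^Na^{-n} \tag{4}$$
for every $m\ge1$. For $a=2$, $b=3/2$ and $N\le n$, the right side is at most $n^2(3/4)^n$. □

Ma's theorem is now proved in full. Another choice of $a$ in (4) nearly doubles the length.

**Theorem 5.** *If $0<\varepsilon\le1$ and $m\le(2-\varepsilon)n+1$, then*
$$P(m,n)\ge1-2n^2(1-\varepsilon^2/4)^n.$$

**Proof.** Take $a=1+\varepsilon$ and $b=1+\varepsilon/2$. By concavity, $b^{1-\varepsilon}\le1+(1-\varepsilon)\varepsilon/2$. Therefore
$$b^{2-\varepsilon}\le\Bigl(1+\frac\varepsilon2\Bigr)\Bigl(1+\frac{(1-\varepsilon)\varepsilon}2\Bigr)=a\Bigl(1-\frac{\varepsilon^2}4\Bigr).$$
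Substitute this and $N\le(2-\varepsilon)n$ into (4). □

## 5. Comparison with earlier proofs

A self-contained version of the argument in [8] must include a proof of Komlós's theorem. The short proofs known to us (see [2, Chapter 14], and [5] for zero-one matrices) first reduce singularity to the event that a random vector lies in a random hyperplane. They then exclude null vectors of small support by a counting argument. Finally, they treat the remaining null vectors by an anti-concentration inequality, such as the Erdős–Littlewood–Offord inequality [4].

The proof of Theorem 3 replaces all three steps by the two cases in (3). It does not reprove Komlós's theorem in another form, since it never asks whether the patterns are linearly independent. In fact, Theorem 5 covers more than $n$ input patterns, which are always dependent.

The constant $2$ in Theorem 5 is the familiar capacity of a single perceptron, and we do not claim it as new. It is due to Wendel [14] and Cover [3] for points in general position, and to Füredi [6] for random vertices of the cube. Wu, Ma and Cheng [15] give the same leading constant for static patterns in the generalized Hopfield network.

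The closest result to Theorem 3 is that of Tikhomirov [13]. He proves Wendel's formula up to an exponentially small error for independent vectors with i.i.d. symmetric subgaussian coordinates of unit variance. His estimate is two-sided and covers more distributions than ours. Combined with the change of variables in Theorem 4, it would also give the capacity bound $(2-\varepsilon)n$. Its proof, however, uses nets, compressible and incompressible vectors, and small-ball estimates based on least common denominators. Storage requires only the one-sided estimate of Theorem 3, which needs none of these tools.

## 6. Conclusion

We have proved Ma's lower bound $n+1$ for the first-order TDRNN of one-step feedback without any theorem on random matrices. Apart from perceptron convergence, which the original proof also uses, the argument consists of one induction, a change of variables and a union bound. For independent uniform patterns, it gives an explicit, exponentially small failure probability at all lengths up to $(2-\varepsilon)n+1$, for each fixed $0<\varepsilon\le1$.
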